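# The Approximation Threshold of Integrated Periodic Timetabling and Passenger Routing on a Polytrope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the total travel time in integrated periodic timetabling and passenger routing can be approximated on a single polytrope. Suppose that the upper bound of every activity is at most $\kappa$ times its lower bound, that source cells have at most $\Delta^+$ access activities, and that target cells have at most $\Delta^-$. We give a polynomial-time algorithm with approximation ratio
$$\kappa-\frac{\kappa-1}{\Delta^++\Delta^--1}.$$
It splits the passengers once, independently of the demand, and then solves one timetabling linear program. For fixed rational $\kappa>1$ and fixed $\Delta^+,\Delta^-$ with $\Delta^++\Delta^-\ge3$, we prove that every smaller constant ratio is NP-hard to achieve once the period time is a sufficiently large constant. This holds even for unit demands and when the whole tension space is one polytrope. The result gives a sharp answer to a question of Löbel and Lindner.

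**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Periodic Timetabling, Passenger Routing, Polytropes, Hardness of Approximation

## 1 Introduction

A timetable is judged by the journeys it offers, and passengers choose their journeys only after seeing it. The *Periodic Event Scheduling Problem* (PESP) [15] ignores this feedback by fixing the routes in advance. The problem of *Integrated Periodic Timetabling and Passenger Routing* (TimPass) [3, 12] includes it: the goal is to minimize the total travel time when everybody takes a shortest path.

Finding any feasible periodic timetable is NP-hard [9], so the hardness of TimPass says little about the difficulty added by routing. Geometry allows us to separate the two issues. The space of feasible periodic tensions decomposes into polytropes, and on each of them PESP is a linear program [4]. Löbel and Lindner [7] show that on a polytrope, an origin-destination (OD) pair needs only one route for each combination of a first departure event and a last arrival event. They deduce polynomial algorithms for one OD pair on a whole polytrope, and for all OD pairs on one region of a shortest path subdivision. Their *integrated tropical neighborhood search* treats all OD pairs on a whole polytrope heuristically, and they ask for the complexity of that problem.

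The closest earlier results are due to Schmidt and Schöbel [13, 14]. They prove that aperiodic timetabling with routing is NP-hard, and that it is polynomial when the first and last events of all journeys are prescribed. Since a polytrope is essentially an aperiodic instance, plain NP-hardness on a polytrope should be attributed to them. It is also known that fixing routes beforehand can lose a large factor [3, 12]. To our knowledge, matching upper and lower bounds on the ratio achievable in polynomial time have not been obtained.

Our contribution is such a pair of bounds (Theorem 3). Assume that upper bounds exceed lower bounds by a factor of at most $\kappa$, so that every feasible timetable is a $\kappa$-approximation. Assume further that passengers choose among at most $\Delta^+$ first and $\Delta^-$ last events. Then the ratio $\kappa-(\kappa-1)/r$, where $r=\Delta^++\Delta^--1$, can be achieved on any given polytrope. If $r\ge2$, no smaller constant can be achieved for large period times, unless P = NP. Although an OD pair may have $\Delta^+\Delta^-$ relevant routes, the threshold thus depends only on the sum $\Delta^++\Delta^-$. Moreover, the optimal algorithm never reroutes while optimizing. In the worst case, no polynomial-time strategy for alternating between routing and timetabling on a polytrope is better than one well-chosen fractional routing.

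The upper bound follows from Helly's theorem. The lower bound is a reduction from Label Cover. It builds on the variance method that was introduced in [10] to prove factor-two hardness of Vertex Cover. We use this method to force an approximate symmetry on all feasible timetables, and we design a transfer hub on which that symmetry costs exactly the factor above.

Section 2 sets up the model and states the main theorem. In Section 3, we show that the polytrope heuristics of [7] guarantee no more than the trivial ratio, and we prove the upper bound. Section 4 provides the variance estimate, and Section 5 contains the reduction. We close with open questions in Section 6.

## 2 Problem Modeling

We follow the model of [7]. All data are rational, and $[n]=\{1,\dots,n\}$.

### 2.1 TimPass on a Polytrope

An *extended event-activity network* is a digraph $G=(V,A)$ whose vertices are departure events, arrival events, source cells and target cells. *Access activities* lead from source cells to departure events and from arrival events to target cells. The set $A'$ of the remaining activities joins events. It consists of driving, dwelling and transfer activities, and of other activities such as headways or synchronizations. We write $N^+(s)$ for the out-neighbors of a source cell $s$ and $N^-(t)$ for the in-neighbors of a target cell $t$.

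▶ **Definition 1** (TimPass). *An instance consists of $G$, a period time $T\in\mathbb N$, a transfer penalty $\rho\ge0$, bounds $0\le\ell_a\le u_a<\ell_a+T$, and demands $d_{st}\ge 0$. For $z\in\mathbb Z^{A'}$, the* polytrope *$R(z)$ is the set of all $x\in\prod_{a\in A'}[\ell_a,u_a]$ for which there are real event times $\pi$ with*
$$x_a=\pi_j-\pi_i+Tz_a\qquad\text{for all }a=(i,j)\in A'.$$
*The* periodic tension space *is $X=\bigcup_zR(z)$. For $x\in X$, an activity $a$ costs $\ell_a$ if it is an access activity, $x_a+\rho$ if it is a transfer, and $x_a$ otherwise. Let $c^x(p)$ be the cost of a path $p$, and let $\tau_{st}(x)$ be the minimum cost of an $s$-$t$-path.* TimPass on $R(z)$ *is to minimize $\tau(x)=\sum_{s,t}d_{st}\tau_{st}(x)$ over a given non-empty polytrope $R(z)$.*

The OD pairs are the pairs with $d_{st}>0$, and each is assumed to be connected by a path. It will not matter whether passengers may use the other activities.

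Let $p$ be an $s$-$t$-path with first event $i$ and last event $j$. On $R(z)$, the event times telescope along $p$, so that
$$c^x(p)=\pi_j-\pi_i+b_p \tag{1}$$
with a constant $b_p$ [7, Lemma 11 and Theorem 12]. Hence a path that is shortest among those through $(s,i)$ and $(j,t)$ for one $x\in R(z)$ remains so for all $x\in R(z)$. We select such a path for every pair $(i,j)\in N^+(s)\times N^-(t)$ that admits one. This gives, in polynomial time, a set $P_{st}$ of *candidate routes* with
$$\tau_{st}(x)=\min_{p\in P_{st}}c^x(p)\qquad\text{for all }x\in R(z).$$

### 2.2 The Threshold

▶ **Definition 2** (Bounded Instances). *An instance is* $(\kappa,\Delta^+,\Delta^-)$-bounded *if $u_a\le\kappa\ell_a$ for all $a\in A'$, $|N^+(s)|\le\Delta^+$ for all source cells $s$, and $|N^-(t)|\le\Delta^-$ for all target cells $t$.*

In such an instance,
$$c^x(p)\le\kappa\,c^{x'}(p)\qquad\text{for all paths $p$ and all }x,x'\in X. \tag{2}$$

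▶ **Theorem 3.** *Fix a rational $\kappa>1$ and integers $\Delta^+,\Delta^-\ge1$, and put*
$$r=\Delta^++\Delta^--1,\qquad \alpha=\kappa-\frac{\kappa-1}{r}.$$

1. *For $(\kappa,\Delta^+,\Delta^-)$-bounded instances, TimPass on a polytrope can be approximated within the factor $\alpha$ in polynomial time.*
2. *Let $r\ge2$ and $\varepsilon>0$. There is a $T_0$ such that, for every fixed period time $T\ge T_0$, a polynomial-time $(\alpha-\varepsilon)$-approximation for these instances would imply $\mathrm P=\mathrm{NP}$. This holds even if all bounds are integers, $\rho=0$, every OD pair has demand one, and $X$ is a single polytrope.*

For $r=1$ we have $\alpha=1$, which is the known polynomial case. Allowing two access activities per target cell already moves the threshold to $(\kappa+1)/2$. Without a bound on the number of access activities, no constant below the trivial ratio $\kappa$ is achievable unless P = NP.

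The symbols $\kappa,\Delta^+,\Delta^-,r,\alpha$ keep their meaning throughout the paper.

## 3 Approximation by Split Routings

### 3.1 Introductory Example

The *coarse polytrope heuristic* [7, Algorithm 15] fixes the current shortest paths and optimizes the timetable for them. The *fine polytrope heuristic* [7, Algorithm 16] also tries to exchange the route of one OD pair at a time. Neither guarantees a constant ratio below $\kappa$.

▶ **Example 4** (Two synchronized trips). Write $\kappa=u/\ell$ with positive integers $\ell<u$, and let $T=2u-1$. Take two trips, each with one driving activity, with tensions $x_1\in[u-1,2u-\ell-1]$ and $x_2\in[\ell,u]$. The arrival of each trip is joined to the departure of the other by an activity of fixed length zero. There are three OD pairs of demand one, whose cells are attached to both trips by access activities of length zero. The instance is $(\kappa,2,2)$-bounded, because $2u-\ell-1\le\kappa(u-1)$ is equivalent to $u-\ell\le(u-\ell)^2$.

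The sum $x_1+x_2$ must be a multiple of $T$, and the bounds force it to equal $T$. So $X$ is a single polytrope, namely the segment
$$(x_1,x_2)=(u-1+y,\;u-y),\qquad 0\le y\le u-\ell .$$
At $y=0$, everybody takes the first trip, and $y=0$ is the unique optimum for this routing. Moving one OD pair to the second trip gives the objective $3u-2+y>3(u-1)$. Both heuristics therefore stay at the value $3(u-1)$, whereas $y=u-\ell$ has the value $3\ell$. Scaling up $\ell$ and $u$, the ratio tends to $\kappa$.

### 3.2 Theoretic Results

To avoid committing to the wrong route, we distribute the passengers over several candidates. Fix a $(\kappa,\Delta^+,\Delta^-)$-bounded instance, a non-empty polytrope $R(z)$, and an OD pair $(s,t)$. A *split* is a probability distribution $\lambda$ on $P_{st}$. Its cost $c^x(\lambda)=\sum_p\lambda_pc^x(p)$ is affine in $x$. We first compete against at most $r$ routes.

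▶ **Lemma 5.** *Let $Q\subseteq P_{st}$ with $1\le|Q|\le r$. There is a split $\lambda$ with $c^x(\lambda)\le\alpha\,c^x(q)$ for all $q\in Q$ and all $x\in R(z)$.*

**Proof.** Let $m_p=\min_{x\in R(z)}c^x(p)$. By (2), we have $m_p\le c^x(p)\le\kappa m_p$ on $R(z)$. If $m_p=0$ for some $p\in Q$, we put all weight on $p$. Otherwise, define a matrix $W$ on $Q\times Q$ by $W_{qq}=1$ and $W_{pq}=\kappa m_p/m_q$ for $p\ne q$. Then $c^x(p)\le W_{pq}\,c^x(q)$, so it suffices to find a distribution $\lambda$ on $Q$ with $\sum_p\lambda_pW_{pq}\le\alpha$ for all $q$.

If there is none, the minimax theorem yields a distribution $\mu$ on $Q$ with $\sum_qW_{pq}\mu_q>\alpha$ for all $p$. Put $S=\sum_q\mu_q/m_q$ and $y_p=\mu_p/(m_pS)$, so that $\sum_p y_p=1$. Then
$$\alpha<\sum_qW_{pq}\mu_q=m_pS\,\bigl(\kappa-(\kappa-1)y_p\bigr)\qquad\text{for all }p\in Q.$$
The function $y\mapsto y/(\kappa-(\kappa-1)y)$ is convex on $[0,1]$. Hence
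$$1=\sum_pm_pSy_p>\alpha\sum_p\frac{y_p}{\kappa-(\kappa-1)y_p}\ge\frac{\alpha}{\kappa-(\kappa-1)/|Q|}\ge1,$$
which is a contradiction. ◀

There can be $\Delta^+\Delta^-$ candidate routes, but by (1) their linear parts are vertices of a product of two simplices, whose dimension is at most $r-1$. We exploit this in the same way as the classical applications of Helly's theorem to the asymmetry of convex bodies [5].

▶ **Theorem 6.** *There is a split $\lambda$ with $\tau_{st}(x)\le c^x(\lambda)\le\alpha\,\tau_{st}(x)$ for all $x\in R(z)$.*

**Proof.** The first inequality holds for every split. For a split $\lambda$, let $y_i^+$ be the weight of the routes with first event $i$, and let $y_j^-$ be the weight of those with last event $j$. The vector $y(\lambda)=(y^+,y^-)$ depends linearly on $\lambda$ and lies in an affine space of dimension at most $r-1$. By (1),
$$c^x(\lambda)=\sum_jy^-_j\pi_j-\sum_iy_i^+\pi_i+\sum_p\lambda_pb_p. \tag{3}$$
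For $q\in P_{st}$, consider the convex set
$$K_q=\{y(\lambda)\mid \lambda\text{ is a split with }c^x(\lambda)\le\alpha\,c^x(q)\text{ for all }x\in R(z)\}.$$
By Lemma 5, any $r$ or fewer of these sets intersect. By Helly's theorem, all of them have a common point $y$.

Among the splits with $y(\lambda)=y$, choose one that minimizes $\sum_p\lambda_pb_p$. By (3), it is at least as cheap at every $x\in R(z)$ as any other split with the same vector $y$. For each $q$, one of those splits witnesses $y\in K_q$. Therefore $c^x(\lambda)\le\alpha\,c^x(q)$ for all $q$ and $x$. ◀

▶ **Algorithm 7** (Split Routing).
Input: bounded instance and non-empty polytrope $R(z)$
Output: periodic tension $\hat x\in R(z)$

1. For each OD pair $(s,t)$, compute a split $\lambda^{st}$ as in Theorem 6.
2. Return a minimizer $\hat x$ of the affine function $\bar\tau(x)=\sum_{s,t}d_{st}\,c^x(\lambda^{st})$ over $R(z)$.

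**Proof of Theorem 3 (1).** For each $q\in P_{st}$, Step 1 requires $\max_{x\in R(z)}\bigl(c^x(\lambda)-\alpha c^x(q)\bigr)\le0$. This maximum is a feasible and bounded linear program whose objective depends affinely on $\lambda$. By duality, the requirement is equivalent to a linear system of polynomial size in $\lambda$ and dual variables. Theorem 6 shows that these systems have a common solution $\lambda$, so both steps run in polynomial time. If $x^*$ is optimal on $R(z)$, then
$$\tau(\hat x)\le\bar\tau(\hat x)\le\bar\tau(x^*)\le\alpha\,\tau(x^*).\qquad ◀$$

## 4 A Variance Bound for Label Cover

The construction in this section and the principle behind Lemma 9 come from [10], where they are used with scalar weights inside a reduction to Vertex Cover. We need a stand-alone statement for vector-valued weights, so we give a full proof. It rearranges the ingredients of [10], namely an orthogonal decomposition, $\ell_1$-bounded gradients and short lists of labels. We claim no novelty for the method.

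### 4.1 Seeds and Weights

A *Label Cover* instance is a bipartite multigraph with non-empty edge set $E$, together with finite alphabets $L,K$ and maps $h_e\colon L\to K$ for $e\in E$. A labeling gives each left vertex a label in $L$ and each right vertex a label in $K$. It satisfies $e$ if $h_e$ maps the label of the left endpoint to that of the right endpoint. The *value* of the instance is the largest fraction of edges satisfied by one labeling. The following theorem is our only hardness input.

▶ **Theorem 8** ([1, 2, 11]). *For every integer $m\ge2$ there are alphabets $L,K$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $1/m$.*

We call the elements of $[m]$ *positions*. A *seed* $\omega$ assigns an edge $e_{kl}\in E$ to each pair of positions $k<l$. Position $k$ receives the left endpoint of $e_{kl}$, and position $l$ receives the right endpoint. The *question* $q_k(\omega)$ is the tuple of the $m-1$ vertices received by $k$.

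An *answer* of position $k$ is a tuple $\sigma_k=(\sigma_k[l])_{l\ne k}$ with $\sigma_k[l]\in L$ for $l>k$ and $\sigma_k[l]\in K$ for $l<k$. Let $\Lambda_k$ be the set of these answers, and let $\Lambda=\prod_k\Lambda_k$. For $k<l$, the answers $\sigma_k$ and $\sigma_l$ *agree* under $\omega$ if $h_{e_{kl}}(\sigma_k[l])=\sigma_l[k]$. Let $\Lambda(\omega)\subseteq\Lambda$ be the set of tuples in which all pairs agree. It is non-empty, since the entries from $L$ can be chosen freely.

Let $C$ be a finite non-empty set. Define *blocks* $I_k=\{k\}\times\Lambda_k\times C$ and put $I=\bigcup_kI_k$. For weights $\xi\in[0,1]^I$ and $\sigma\in\Lambda$, define $Y_\xi(\sigma)\in\mathbb R^C$ by
$$Y_\xi(\sigma)_\gamma=\sum_{k=1}^m\xi(k,\sigma_k,\gamma).$$
For a function $F$ of $\xi$, let $F^l$ be the function that sets all weights in $I_l$ to zero and then applies $F$. In expectations, $\omega$ and $\xi$ are uniform and independent.

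### 4.2 The Estimate

For fixed $\sigma$ and $\gamma$, the variance of $Y_\xi(\sigma)_\gamma$ is $m/12$. A Label Cover instance of small value prevents the following functions from varying that much.

▶ **Lemma 9.** *Suppose that the value is at most $1/m$. Let $F_\omega\colon[0,1]^I\to\mathbb R$ be functions, one for each seed, such that*

- **(F1)** $|F_\omega(\xi)-F_\omega(\xi')|\le\max_{\sigma\in\Lambda(\omega)}\|Y_\xi(\sigma)-Y_{\xi'}(\sigma)\|_\infty$ *for all $\xi,\xi'$,*
- **(F2)** $F^l_\omega=F^l_{\omega'}$ *whenever $q_k(\omega)=q_k(\omega')$ for all $k\ne l$.*

*Then $\mathbb E_\omega\operatorname{Var}_\xi F_\omega\le6m^{9/10}$.*

**Proof.** Put $\nu=m^{-1/10}$ and $\beta=m^{-1/5}$. We write $F$ for $F_\omega$.

*Step 1: Derivatives.* Call $S\subseteq I$ *exclusive* if any two of its elements lie in the same block or carry answers that do not agree under $\omega$. In particular, each block is exclusive. For $\sigma\in\Lambda(\omega)$, the sum $Y_\xi(\sigma)_\gamma$ contains at most one coordinate of an exclusive set $S$. By (F1), changing each weight in $S$ by at most $\vartheta$ therefore changes $F$, and each $F^l$, by at most $\vartheta$. Lipschitz functions are differentiable almost everywhere, and so
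$$\sum_{i\in S}|\partial_i\Gamma|\le1\quad\text{almost everywhere, for }\Gamma\in\{F,F^1,\dots,F^m\}. \tag{4}$$

*Step 2: A random restriction.* Let $J\subseteq I$ contain each coordinate independently with probability $\nu$. The *restriction* consists of $J$ and the weights $\xi_{I\setminus J}$, and it is independent of $\omega$. Given the restriction, a bounded function $\Gamma$ and $i\in J$, let $v_i(\Gamma)$ be the standard deviation of
$$\xi_i\mapsto\mathbb E[\Gamma\mid\xi_{I\setminus J},\xi_i].$$
For $i\notin J$, put $v_i(\Gamma)=0$. Each $v_i$ is a seminorm. After centering, these conditional expectations are the projections of the restricted function onto mutually orthogonal subspaces. Hence
$$\sum_{i\in I}v_i(\Gamma)^2\le\sup|\Gamma|^2. \tag{5}$$
The standard deviation of a Lipschitz function on $[0,1]$ is at most the integral of its absolute derivative. Thus $v_i(\Gamma)\le\mathbb E[\,|\partial_i\Gamma|\mid\xi_{I\setminus J}]$ for Lipschitz $\Gamma$. By (4), almost every restriction satisfies
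$$\sum_{i\in S}v_i(\Gamma)\le1\quad\text{for all exclusive $S$ and all }\Gamma\in\{F,F^1,\dots,F^m\}, \tag{6}$$
simultaneously for the finitely many seeds.

Let $F=\sum_{U\subseteq I}F_U$ be the Efron–Stein decomposition [6]. Its terms are orthogonal, and $\mathbb E[F\mid\xi_{U'}]=\sum_{U\subseteq U'}F_U$. The oscillation of $F$ along one coordinate $i$ is at most $1$ and at most $\int_0^1|\partial_iF|\,d\xi_i$. Applying (4) to each block gives
$$\sum_U|U|\,\|F_U\|_2^2=\sum_i\mathbb E\operatorname{Var}_{\xi_i}F\le\sum_i\mathbb E|\partial_iF|\le m.$$
Next, $v_i(F)$ is the conditional $L_2$-norm of the sum of all $F_U$ with $U\cap J=\{i\}$. Averaging over the restriction yields
$$\mathbb E\sum_iv_i(F)^2=\sum_{U\neq\emptyset}|U|\,\nu(1-\nu)^{|U|-1}\|F_U\|_2^2 .$$
For every integer $n\ge1$, we have $\nu n+n(1-\nu)^{n-1}\ge\nu n+1-\nu(n-1)\ge1$. Consequently,
$$\operatorname{Var}F\le\nu m+\frac1\nu\,\mathbb E\sum_iv_i(F)^2. \tag{7}$$

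*Step 3: Heavy positions.* Fix the seed and the restriction. Call a position $k$ *heavy* if some $i_k\in I_k$ has $v_{i_k}(F)\ge\beta$, and fix one such $i_k$. Let $n_1$ be the number of heavy positions. Applying (6) to each block gives
$$\sum_iv_i(F)^2\le\beta m+n_1. \tag{8}$$
Join two heavy positions $k,l$ if the answers in $i_k$ and $i_l$ agree, and let $n_2$ be the number of joined pairs. An independent set in this graph gives an exclusive set of coordinates, so by (6) it has at most $1/\beta$ elements. Turán's theorem now implies
$$\beta n_1^2\le n_1+2n_2. \tag{9}$$

*Step 4: Few pairs are joined.* For $k\ne l$, define the list
$$Z_k^l=\{i\in I_k\mid v_i(F^l)\ge\beta/2\}.$$
It has at most $2/\beta$ elements by (6). If $k$ is heavy and $i_k\notin Z_k^l$, then $v_{i_k}(F-F^l)>\beta/2$. Since $|F-F^l|\le1$, inequality (5) shows that, for each $l$, this happens for at most $4/\beta^2$ positions $k$. Call a pair $k<l$ *linked* if $Z_k^l$ and $Z_l^k$ contain elements whose answers agree. Then all but at most $4m/\beta^2$ joined pairs are linked.

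Now fix $k<l$, the restriction, and all edges of the seed except $e_{kl}$. Replacing $e_{kl}$ by an edge with the same left endpoint changes no question other than $q_l$. By (F2), the list $Z_k^l$ is thus a function of the left endpoint of $e_{kl}$. Likewise, $Z_l^k$ is a function of the right endpoint.

Let each left vertex draw a uniform element $(k,\sigma_k,\gamma)$ of its list and take the label $\sigma_k[l]$. Let each right vertex independently draw $(l,\sigma_l,\gamma')$ from its list and take the label $\sigma_l[k]$. Vertices without a non-empty list get arbitrary labels. Every edge $e_{kl}$ for which the pair is linked is satisfied with probability at least $\beta^2/4$. As the value is at most $1/m$, the pair is linked with probability at most $4/(\beta^2m)$.

Summing over the pairs gives $\mathbb En_2\le6m/\beta^2$, where we now average over the seed as well. By (9), we get $\mathbb En_1^2\le13m/\beta^3$, and so $\mathbb En_1\le4m^{4/5}$. Finally, (7) and (8) yield
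$$\mathbb E_\omega\operatorname{Var}F_\omega\le\nu m+\frac{\beta m+4m^{4/5}}{\nu}=6m^{9/10}.\qquad ◀$$

## 5 The Matching Lower Bound

Let $r\ge2$. Each OD pair will get its own hub, where $\Delta^+$ feeder trips meet $\Delta^-$ connecting trips. Transfers are allowed along the double star
$$H=\{(1,j)\mid j\in[\Delta^-]\}\cup\{(i,1)\mid i\in[\Delta^+]\},\qquad |H|=r.$$
If the Label Cover instance has value $1$, almost every hub can have one transfer close to its lower bound. If the value is small, even the best transfer of a hub will on average save at most about a $1/r$ fraction of its span.

### 5.1 The Hub

Let $N>2r$ be an integer, and let $C=[N]\times[r]$. We call the elements of $C$ *scenarios*. A scenario $(n,y)$ is *interior* if $r<n\le N-r$. In each scenario, we prescribe arrival times $g_i^+$ for the feeders and shifted departure times $g_j^-$ for the connecting trips. The difference $g_i^+-g_j^-$ is the time saved on the transfer $(i,j)$.

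▶ **Lemma 10.** *There are functions $g_i^+,g_j^-\colon C\to[N]$, for $i\in[\Delta^+]$ and $j\in[\Delta^-]$, with the following properties.*

1. *For all $(i,j)\in H$, we have $0\le g_i^+-g_j^-\le r$.*
2. *For each interior scenario $\gamma$, there is $(i,j)\in H$ with $g_i^+(\gamma)-g_j^-(\gamma)=r$.*
3. *For all $i,j$, there is a permutation $\chi$ of $C$ with $g_i^+\le g_j^-\circ\chi+1$.*

**Proof.** Define
$$\begin{aligned}
g_1^+(n,y)&=n,\\
g_j^-(n,y)&=n-r\cdot\mathbf 1[\,y=j,\ n>r\,],\\
g_i^+(n,y)&=g_1^-(n,y)+r\cdot\mathbf 1[\,y=\Delta^-+i-1,\ n\le N-r\,]\qquad(i\ge2).
\end{aligned}$$
All values lie in $[N]$, and the first property is immediate. For the second, take the transfer $(1,y)$ if $y\le\Delta^-$, and $(y-\Delta^-+1,1)$ otherwise.

For $i\ge2$, the function $g_i^+$ arises from $g_1^+$ by exchanging the scenarios $(n+r,1)$ and $(n,\Delta^-+i-1)$ for all $n\in[N-r]$. So it suffices to prove the third property for $i=1$.

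For each integer $v\ge0$, at most $r(v+1)$ scenarios satisfy $g_j^-\le v$. Indeed, these are the scenarios with $n\le v$ and at most $r$ further ones with $y=j$ and $v<n\le v+r$. The bound also holds for $v=-1$. The $k$-th smallest value of $g_1^+$, counted with multiplicity, is $v=\lceil k/r\rceil$. At most $r(v-1)<k$ scenarios satisfy $g_j^-\le v-2$, so the $k$-th smallest value of $g_j^-$ is at least $v-1$. Matching the scenarios in sorted order gives $\chi$. ◀

Thus an interior scenario saves $r$ units on some transfer. In contrast, a rule that assigns times to functions monotonically, commutes with shifts, and ignores permutations of the scenarios saves at most one unit on every transfer. The reduction will force all timetables to resemble such a rule when the Label Cover value is small.

### 5.2 The Instance

**Constants.** Fix a rational $\delta\in(0,1)$. Choose integers $N>2r/\delta$ and $B\ge2/\delta$ such that $\ell^*=Br/(\kappa-1)$ is an integer. Put
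$$u^*=\ell^*+Br=\kappa\ell^*,\qquad M=BN,\qquad T_0=2M+1.$$
Fix a period time $T\ge T_0$ and a multiple $T'$ of $T$ with $T'+M\le\kappa(T'-M)$.

For $y\in\mathbb R^C$, let $\operatorname{sm}(y)$ be the probability vector whose entries are proportional to $e^{y_\gamma}$. Let $Z\in\mathbb R^C$ have independent centered normal entries of variance $1/12$. Its largest entry is almost surely unique, so there is an $\eta>0$ with $\mathbb E\max_\gamma\operatorname{sm}(Z/\eta)_\gamma>1-\delta$.

For fixed $\sigma$, the entries of $Y_\xi(\sigma)$ are independent sums of $m$ uniform variables, whatever the alphabets are. Adding a constant to all entries does not change $\operatorname{sm}$. By the central limit theorem, we can choose $m\ge 2$ so large that
$$\mathbb E_\xi\max_\gamma\operatorname{sm}\!\Big(\frac{Y_\xi(\sigma)}{\eta\sqrt m}\Big)_\gamma\ge1-\delta
\qquad\text{and}\qquad\frac{6M^2}{\eta^2m^{1/10}}\le1. \tag{10}$$
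We take the alphabets that Theorem 8 provides for this $m$.

**Tables and profiles.** A *table* is a function $\varphi\colon\Lambda\to\{0,\dots,M\}$. For $g\colon C\to[N]$ and weights $\xi$, define $\varphi_{g,\xi}\colon\Lambda\to[0,M]$ by
$$\varphi_{g,\xi}(\sigma)=B\sum_{\gamma\in C}g(\gamma)\operatorname{sm}\!\Big(\frac{Y_\xi(\sigma)}{\eta\sqrt m}\Big)_\gamma .$$
The derivative of $y\mapsto B\sum_\gamma g(\gamma)\operatorname{sm}(y)_\gamma$ in a direction $y'$ is the covariance of $Bg$ and $y'$ under the distribution $\operatorname{sm}(y)$. Its absolute value is at most $M\|y'\|_\infty$. Hence
$$|\varphi_{g,\xi}(\sigma)-\varphi_{g,\xi'}(\sigma)|\le\frac M{\eta\sqrt m}\,\|Y_\xi(\sigma)-Y_{\xi'}(\sigma)\|_\infty. \tag{11}$$

The *profile* $\psi(\xi)$ consists of the $r+1$ tables $\psi_i^+=\lfloor\varphi_{g_i^+,\xi}\rfloor$ and $\psi_j^-=\lfloor\varphi_{g_j^-,\xi}\rfloor$. By Lemma 10 (1), every profile satisfies
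$$0\le\psi_i^+-\psi_j^-\le Br\qquad\text{for all }(i,j)\in H. \tag{12}$$
There are finitely many profiles. Fix a finite multiset $\Psi$ of profiles whose uniform distribution is within total variation distance $\delta$ of the distribution of $\psi(\xi)$. All objects chosen so far are independent of the Label Cover instance and are built into the reduction.

**Control events.** Given a Label Cover instance, create a root event $o$ and a *control event* $(\omega,\varphi)$ for each seed $\omega$ and each table $\varphi$. We declare them departure events. No passenger will be able to reach them. Their times $f$, relative to $f(o)=0$, shall satisfy the following conditions.

- **(C1)** $0\le f(\omega,\varphi)\le M$.
- **(C2)** $f(\omega,\varphi)-f(\omega,\varphi')\le\max_{\sigma\in\Lambda(\omega)}\bigl(\varphi(\sigma)-\varphi'(\sigma)\bigr)$.
- **(C3)** $f(\omega,\varphi)=f(\omega',\varphi)$ whenever there is a position $l$ such that $\varphi$ does not depend on $\sigma_l$ and $q_k(\omega)=q_k(\omega')$ for all $k\ne l$.

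We discard the trivial conditions and merge the two inequalities (C2) for each pair of tables. Each condition then reads $b\le f(v)-f(v')\le b'$ with integers $-M\le b\le b'\le M$. We represent it by a *control activity* from $v'$ to $v$ with bounds $[T'+b,\,T'+b']$.

**Hubs.** For each seed $\omega$ and each member $\psi$ of $\Psi$, create a hub with the following new events, cells and activities.

- There are $\Delta^+$ feeder trips and $\Delta^-$ connecting trips. Each is one driving activity of fixed length $1$.
- A source cell has access to all feeder departures, and a target cell is accessible from all connecting arrivals. The access activities have length $0$, and the demand between the two cells is $1$.
- For each $(i,j)\in H$, a transfer with bounds $[\ell^*,u^*]$ leads from the arrival of feeder $i$ to the departure of connecting trip $j$.
- A synchronization activity of fixed length $0$ leads from $(\omega,\psi_i^+)$ to the arrival of feeder $i$. One of fixed length $u^*$ leads from $(\omega,\psi_j^-)$ to the departure of connecting trip $j$.

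There is no other demand, and $\rho=0$. The instance is $(\kappa,\Delta^+,\Delta^-)$-bounded, its bounds are integers, and all spans $u_a-\ell_a$ are at most $2M<T$. It can be constructed in polynomial time, since there are $|E|^{\binom m2}$ seeds and a constant number of vertices per seed.

For a solution $f$ of (C1)–(C3), a seed $\omega$ and a profile $\psi$, define
$$\operatorname{gain}_f(\omega,\psi)=\max_{(i,j)\in H}\bigl(f(\omega,\psi_i^+)-f(\omega,\psi_j^-)\bigr).$$
By (C2) and (12), each difference in this maximum lies in $[0,Br]$.

▶ **Lemma 11.** *Let $z_a=T'/T$ on the control activities and $z_a=0$ elsewhere. Then $X=R(z)$, and the points of $X$ correspond to the solutions $f$ of (C1)–(C3). The passenger of the hub $(\omega,\psi)$ has travel time $2+u^*-\operatorname{gain}_f(\omega,\psi)$.*

**Proof.** Given a solution $f$, use it as event times for the root and the control events, and extend it to the hubs along the activities of fixed length. The transfer $(i,j)$ then has tension
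$$u^*-\bigl(f(\omega,\psi_i^+)-f(\omega,\psi_j^-)\bigr)\in[\ell^*,u^*]. \tag{13}$$
So we obtain a point of $R(z)$.

Conversely, let $x\in X$ have event times $\pi$. Put $f(o)=0$, and put $f(v)=x_{(o,v)}-T'\in[0,M]$ for each control event $v$. Then $f(v)\equiv\pi_v-\pi_o\pmod T$. For a control activity $a=(v',v)$, the numbers $x_a-T'$ and $f(v)-f(v')$ are congruent modulo $T$ and both lie in $[-M,M]$. As $T>2M$, they are equal, so $f$ satisfies (C1)–(C3). The same argument applied to $u^*-x_a\in[0,Br]$ shows that each transfer $a$ has the tension (13). Hence $x$ is the point constructed from $f$.

No activity leaves a hub. Its passenger therefore has exactly the $r$ routes given by $H$, which yields the stated travel time. ◀

Let $\operatorname{av}(f)$ denote the total travel time divided by the number of hubs. Since gains lie in $[0,Br]$, the choice of $\Psi$ implies
$$\Bigl|\operatorname{av}(f)-\bigl(2+u^*-\mathbb E_{\omega,\xi}\operatorname{gain}_f(\omega,\psi(\xi))\bigr)\Bigr|\le\delta Br. \tag{14}$$

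### 5.3 Analysis of the Travel Time

▶ **Lemma 12.** *If the Label Cover instance has value $1$, then some solution $f$ of (C1)–(C3) satisfies $\operatorname{av}(f)\le\ell^*\bigl(1+5\delta(\kappa-1)\bigr)$.*

**Proof.** Fix a labeling that satisfies all edges. Let $\sigma_k(\omega)$ list the labels of the vertices in $q_k(\omega)$. Then $\sigma(\omega)\in\Lambda(\omega)$, and $\sigma_k(\omega)$ depends only on $q_k(\omega)$. Hence $f(\omega,\varphi)=\varphi(\sigma(\omega))$ satisfies (C1)–(C3).

Fix $\omega$. Let $\gamma^*$ be the index of the largest entry of $Y_\xi(\sigma(\omega))$, and let $\theta$ be the corresponding entry of $\operatorname{sm}\bigl(Y_\xi(\sigma(\omega))/(\eta\sqrt m)\bigr)$. By symmetry, $\gamma^*$ is uniform on $C$, so it is interior with probability $1-2r/N\ge1-\delta$. In that case, Lemma 10 (1) and (2) give a transfer $(i,j)\in H$ with
$$\varphi_{g_i^+,\xi}(\sigma(\omega))-\varphi_{g_j^-,\xi}(\sigma(\omega))\ge Br\,\theta.$$
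Rounding down changes this difference by less than $1\le\delta Br$. Gains are non-negative, and $\mathbb E\theta\ge1-\delta$ by (10). So the expected gain is at least $Br(1-3\delta)$. Using (14) and $2\le\delta Br$, we obtain $\operatorname{av}(f)\le\ell^*+5\delta Br$. It remains to substitute $Br=(\kappa-1)\ell^*$. ◀

▶ **Lemma 13.** *If the Label Cover instance has value at most $1/m$, then every solution $f$ of (C1)–(C3) satisfies $\operatorname{av}(f)\ge\ell^*\bigl(\alpha-2\delta(\kappa-1)\bigr)$.*

**Proof.** *Step 1: Interpolation.* As in the Lovász extension [8], we extend $f$ to all functions $\varphi\colon\Lambda\to[0,M]$ by
$$\tilde f(\omega,\varphi)=\int_{[0,1)}f(\omega,\lfloor\varphi+\vartheta\rfloor)\,d\vartheta .$$
This agrees with $f$ on tables and inherits (C3).

It also inherits (C2). Let $b=\max_{\Lambda(\omega)}(\varphi-\varphi')$, and let $\vartheta'$ be the fractional part of $\vartheta+b$. On $\Lambda(\omega)$, we have $\lfloor\varphi+\vartheta\rfloor\le\lfloor\varphi'+\vartheta'\rfloor+\lfloor\vartheta+b\rfloor$. Apply (C2) to these two tables and integrate over $\vartheta$. Since $\vartheta'$ is uniform and $\int_0^1\lfloor\vartheta+b\rfloor\,d\vartheta=b$, we get $\tilde f(\omega,\varphi)-\tilde f(\omega,\varphi')\le b$. In particular,
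$$f(\omega,\lfloor\varphi\rfloor)\le\tilde f(\omega,\varphi)\le f(\omega,\lfloor\varphi\rfloor)+1. \tag{15}$$

*Step 2: Concentration.* For $g\colon C\to[N]$, put
$$F_{\omega,g}(\xi)=\tilde f(\omega,\varphi_{g,\xi}),\qquad\mu_\omega(g)=\mathbb E_\xi F_{\omega,g}(\xi).$$
By (C2) and (11), the functions $(\eta\sqrt m/M)\,F_{\omega,g}$ satisfy (F1). If the weights in $I_l$ vanish, then $\varphi_{g,\xi}$ does not depend on $\sigma_l$, so (C3) gives (F2). By Lemma 9 and (10),
$$\mathbb E_\omega\operatorname{Var}_\xi F_{\omega,g}\le\frac{M^2}{\eta^2m}\cdot6m^{9/10}\le1,
\qquad\text{and hence}\qquad
\mathbb E_{\omega,\xi}|F_{\omega,g}(\xi)-\mu_\omega(g)|\le1. \tag{16}$$

*Step 3: Symmetry.* Let $\chi$ be a permutation of $C$, and put $\xi'(k,\sigma_k,\gamma)=\xi(k,\sigma_k,\chi^{-1}(\gamma))$. Then $\varphi_{g\circ\chi,\xi}=\varphi_{g,\xi'}$, and $\xi'$ is again uniform. Therefore $\mu_\omega(g\circ\chi)=\mu_\omega(g)$.

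For the permutation from Lemma 10 (3), we have $\varphi_{g_i^+,\xi}\le\varphi_{g_j^-\circ\chi,\xi}+B$ on all of $\Lambda$. Applying (C2) and averaging over $\xi$ gives
$$\mu_\omega(g_i^+)\le\mu_\omega(g_j^-)+B\qquad\text{for all }\omega,i,j. \tag{17}$$

*Step 4: The gain.* By (15) and (17),
$$\operatorname{gain}_f(\omega,\psi(\xi))\le B+1+\sum_g|F_{\omega,g}(\xi)-\mu_\omega(g)|,$$
where $g$ runs through the $r+1$ functions of Lemma 10. By (16), the expected gain is at most $B+r+2\le B+\delta Br$. Now (14) gives $\operatorname{av}(f)\ge u^*-B-2\delta Br$. The claim follows from $u^*-B=\alpha\ell^*$ and $Br=(\kappa-1)\ell^*$. ◀

**Proof of Theorem 3 (2).** We may assume $\alpha-\varepsilon\ge1$. Choose $\delta$ so small that
$$(\alpha-\varepsilon)\bigl(1+5\delta(\kappa-1)\bigr)<\alpha-2\delta(\kappa-1).$$
This determines $T_0$. Given a Label Cover instance as in Theorem 8, construct the TimPass instance and test by linear programming whether $R(z)$ is empty. If it is, then the value is not $1$, by Lemmas 11 and 12.

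Otherwise, run the assumed $(\alpha-\varepsilon)$-approximation. If the value is $1$, the returned tension has average travel time below $\ell^*(\alpha-2\delta(\kappa-1))$ by Lemma 12. If the value is at most $1/m$, this is impossible by Lemma 13. So the two cases can be distinguished in polynomial time, and $\mathrm P=\mathrm{NP}$. ◀

## 6 Conclusion and Outlook

We have determined the approximation threshold of TimPass on a polytrope for $(\kappa,\Delta^+,\Delta^-)$-bounded instances, assuming P ≠ NP. The exact algorithms of [7] for one OD pair or one region extend to all OD pairs on a whole polytrope at the price of the factor $\kappa-(\kappa-1)/(\Delta^++\Delta^--1)$, and at no smaller constant. A single split routing attains this factor, while the coarse and fine polytrope heuristics can lose a factor arbitrarily close to $\kappa$.

Our lower bound needs a period time that grows as $\varepsilon$ decreases, and it uses many activities that carry no passengers. The threshold for a prescribed period such as $T=60$ remains open, as does the threshold for networks with only driving, dwelling and transfer activities. On the practical side, the splits of Theorem 6 do not depend on the demand, and Algorithm 7 certifies the lower bound $\bar\tau(\hat x)/\alpha$ on the optimum of the polytrope. It would be interesting to test both as a starting point and as a pruning rule for integrated tropical neighborhood search.

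## References

1. Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.
2. Sanjeev Arora and Shmuel Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.
3. Ralf Borndörfer, Heide Hoppmann, and Marika Karbstein. Passenger routing for periodic timetable optimization. *Public Transport*, 9(1):115–135, 2017.
4. Enrico Bortoletto, Niels Lindner, and Berenike Masing. The tropical and zonotopal geometry of periodic timetables. *Discrete & Computational Geometry*, 2024. doi:10.1007/s00454-024-00686-2.
5. Ludwig Danzer, Branko Grünbaum, and Victor Klee. Helly's theorem and its relatives. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 101–180. AMS, 1963.
6. Bradley Efron and Charles Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596, 1981.
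7. Fabian Löbel and Niels Lindner. A geometric approach to integrated periodic timetabling and passenger routing. In *ATMOS 2025*, OASIcs, 2025. doi:10.4230/OASIcs.ATMOS.2025.10.
8. László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
9. Michiel A. Odijk. Construction of periodic timetables, Part 1: A cutting plane algorithm. Technical Report 94-61, TU Delft, 1994.
10. OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, September 23, 2026. github.com/openai/math.
11. Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
12. Philine Schiewe and Anita Schöbel. Periodic timetabling with integrated routing: Toward applicable approaches. *Transportation Science*, 54(6):1714–1731, 2020.
13. Marie Schmidt and Anita Schöbel. The complexity of integrating routing decisions in public transportation models. In *ATMOS 2010*, OASIcs, 2010. doi:10.4230/OASIcs.ATMOS.2010.156.
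14. Marie Schmidt and Anita Schöbel. Timetabling with passenger routing. *OR Spectrum*, 37(1):75–97, 2015.
15. Paolo Serafini and Walter Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.
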